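# Differentially private support vector data description with near-optimal error in expected polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an efficient and nearly optimal method for publishing a support vector data description (SVDD) under pure $\epsilon$-differential privacy. For $n$ records, regularization parameter $C$ and $F$ features, Park's method has uniform error $O(CF^{3/2}/(\epsilon n))$. We remove the dependence on $F$. For the exact RBF kernel on a cube in $\mathbb R^d$, our error is $\tilde O(Cd/(\epsilon n))$, and the expected running time is polynomial in both $n$ and $d$. A lower bound shows that unlimited computation could improve this error only by logarithmic factors. The method samples exactly from an upper envelope of Gaussian densities. We construct the envelope so that the probability of its layers decreases faster than their computational cost grows. As a result, the method solves fewer than two quadratic programs on average.

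**Keywords:** Pure differential privacy, Support vector data description, Kernel methods, Rejection sampling, Computational efficiency

# Chapter 1. Introduction

## 1.1 Problem Description: Publishing a Support Function

SVDD summarizes a dataset $D$ by a sphere in a feature space. Its support function $f_D(x)$ is the squared distance from the feature vector of $x$ to the center of the sphere. This function is used to detect outliers and to form clusters. Since the center is a combination of training records, it cannot be published as it is. We want a private function that is close to $f_D$ at every point, so that a user may query it freely.

## 1.2 The Cost of Random Features

Park [14] (see also [15]) replaces the RBF kernel by $F$ random Fourier features and adds Laplace noise to the center. By Theorems 4.3 and 4.4 of [14], the result is $\epsilon$-differentially private and, with probability $1-\tau$, has uniform error

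$$O\!\left(\frac{C\sqrt F\,(F+\ln(1/\tau))}{\epsilon n}\right). \tag{1.1}$$

This error is measured against the SVDD with $F$ features. The features introduce a further error of order $F^{-1/2}$, even when all records are equal. Thus, for constant $C$ and $\epsilon$, the guarantee against the exact kernel is at best of order $n^{-1/4}$.

Better rates are known for $C=1$, where SVDD reduces to kernel density estimation. Even there, the published mechanisms whose running time is polynomial in $d$ stop at $n^{-1/2}$.

## 1.3 Research Motivation and Contribution

We ask whether pure privacy, the rate $1/n$ and polynomial dependence on the dimension can be obtained together. Our contributions are as follows.

- For any universe of $N$ records and any unit-norm feature map, we give an $\epsilon$-differentially private SVDD with uniform error
$$O\!\left(\frac{C\,\ell\,\log^{3/2}(\ell/\epsilon)}{\epsilon n}\right),\qquad \ell=\ln\frac{nN}{\tau}, \tag{1.2}$$
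with probability $1-\tau$. The bound does not depend on $F$ (Theorems 4.6 and 4.7).
- On every dataset, the method solves at most $1+\tau$ quadratic programs in expectation. Its expected running time is polynomial in $n$, $F$ and $\ell$, so the universe may be exponentially large (Theorem 4.8).
- For the exact RBF kernel on $[-R,R]^d$, we obtain error $\tilde O(Cd/(\epsilon n))$ in expected time polynomial in $n$ and $d$ (Theorem 5.2). We know of no earlier efficient pure mechanism with this rate, even for $C=1$.
- We prove that both error bounds are optimal up to logarithmic factors among all pure mechanisms, efficient or not (Theorem 5.3).

## 1.4 Organization of the Paper

Chapter 2 discusses earlier work, and Chapter 3 fixes the definitions. Chapter 4 develops and analyzes the algorithm. Chapter 5 treats the exact RBF kernel and proves the lower bound. Chapter 6 compares the released model with previous methods, and Chapter 7 concludes.

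# Chapter 2. Literature Review

## 2.1 Differentially private kernel methods

Chaudhuri et al. [4] and Rubinstein et al. [18] made kernel machines private using the random features of Rahimi and Recht [17]. Park [14] carried this approach over to SVDD. Hall et al. [8] avoided the dependence on the feature dimension by adding a Gaussian process, which gives only $(\epsilon,\delta)$-privacy. Lin and Reimherr [11] obtained pure privacy with a Laplace-like process. Their sensitivity is a weighted $\ell_1$ norm in an eigenbasis, so their error depends on the spectrum.

For Gaussian kernel density estimation, Wagner et al. [20] gave two pure mechanisms. One takes time linear in $d$ and has error $O((\epsilon n)^{-1/2})$ at each fixed query. The other has error $(\log n)^{O(d)}/(\epsilon n)$ and takes time exponential in $d$. Later work [1, 13, 19] made the first approach faster.

## 2.2 Pure privacy in high dimension

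Lin et al. [12] convert approximate privacy to pure privacy by post-processing, at a cost that grows with the output dimension. Chen et al. [5] obtain efficient pure mechanisms for sparse and low-rank problems by sketching convex relaxations.

The closest work in technique is that of Fitzsimons [7] on linear queries. It takes the maximum of the output likelihoods over all datasets, discounted by Hamming distance, in the spirit of the extension theorem of Borgs et al. [3]. The mass of this envelope is bounded by Maurey's sampling argument [16]. The mechanism is not efficient. Zou [21] obtains the same query-release rate in time polynomial in the universe size by smoothing the input. That argument needs a curvature bound on the log-likelihood. Such a bound is not available for a perturbed SVDD center, which is a nonsmooth function of the record weights.

We borrow the envelope and the use of Maurey's argument from [7]. From objective perturbation [4], we borrow the observation that changing a record acts like changing a linear term in the objective. Running an expensive step with small probability is a familiar device in exact sampling. Our new ingredient is an envelope with moves at many scales, priced so that this device applies to all of its layers.

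# Chapter 3. Preliminaries

## 3.1 Differential privacy

A dataset is a tuple $D=(x_1,\dots,x_n)$. Two datasets are neighbors if they differ in one entry. Throughout, we assume

$$n\ge2,\qquad 1\le C\le n,\qquad 1/n\le\epsilon\le1,\qquad 0<\tau\le1/4,$$

and we write $\Delta=C/n$.

**Definition 3.1.** *(Pure differential privacy) A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]$ for all neighbors $D,D'$ and all measurable $A$.*

**Definition 3.2.** *(Usefulness) A mechanism with output $\hat f$ is $(\nu,\tau)$-useful on a domain if, for every dataset $D$ from that domain, $\sup_x|\hat f(x)-f_D(x)|\le\nu$ with probability at least $1-\tau$. The supremum is over the whole domain.*

**Properties 1.** *(See [6])*

1. *Adding $\mathrm{Lap}(s/\epsilon)$ to a real statistic of sensitivity $s$ is $\epsilon$-differentially private.*
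2. *Privacy budgets add under composition and are preserved by post-processing.*
3. *For datasets that differ in $k$ entries, Definition 3.1 holds with $e^{k\epsilon}$ in place of $e^\epsilon$.*

## 3.2 Model of computation

As is usual for mechanisms with continuous noise, we count exact real operations. These include elementary functions and draws from uniform, Gaussian and Laplace distributions. Only the output of a mechanism is published, and its running time is not.

# Chapter 4. Differentially private SVDD in expected polynomial time

In this chapter, $\mathcal X$ is a public universe of $N\ge2$ numbered records, and $\ell=\ln(nN/\tau)$. The feature map $\phi:\mathcal X\to\mathbb R^F$ satisfies $\|\phi(x)\|=1$. It can be evaluated from the number of a record in time $t_\phi$.

## 4.1 Support vector data description

For unit-norm features, the dual problem of SVDD minimizes $\|\sum_i\beta_i\phi(x_i)\|^2$ over

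$$\mathcal B=\Big\{\beta\in[0,\Delta]^n:\sum_i\beta_i=1\Big\}.$$

Hence the center $a_D$ is the point of least norm in the reduced convex hull [2]

$$P_D=\Big\{\sum_i\beta_i\phi(x_i):\beta\in\mathcal B\Big\},$$

and the support function is

$$f_D(x)=\|\phi(x)-a_D\|^2=1-2\langle a_D,\phi(x)\rangle+\|a_D\|^2. \tag{4.1}$$

The same definition applies to any kernel with $K(x,x)=1$.

For $b\in\mathbb R^F$, let $T_D(b)$ be the point of least norm in $P_D+b$. Thus $a_D=T_D(0)$. By first-order optimality, a point $w=b+\sum_i\beta_i\phi(x_i)$ with $\beta\in\mathcal B$ equals $T_D(b)$ exactly when

$$\beta\in\arg\min_{\alpha\in\mathcal B}\sum_i\alpha_i\langle w,\phi(x_i)\rangle. \tag{4.2}$$

We first show that replacing a record has the same effect as moving $b$ by an element of

$$\mathcal S=\operatorname{conv}\{\Delta(\phi(x)-\phi(x')):x,x'\in\mathcal X\}.$$

**Lemma 4.1.** *(Exchange)*

*(a) For all $D,b,b'$, we have $\|T_D(b)-T_D(b')\|\le\|b-b'\|$.*

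*(b) For all neighbors $D,D'$ and every $b$, there is $v\in\mathcal S$ such that $T_{D'}(b)=T_D(b+v)$.*

**Proof** (a) Put $w=T_D(b)$ and $w'=T_D(b')$. Optimality gives $\langle w,w'-b'+b-w\rangle\ge0$ and $\langle w',w-b+b'-w'\rangle\ge0$. Their sum is $\|w-w'\|^2\le\langle w-w',b-b'\rangle$, and Cauchy–Schwarz gives the claim.

(b) Suppose that the datasets differ in entry $n$. Write $w=T_{D'}(b)=b+\sum_i\beta_i'\phi(x_i')$ with $\beta'\in\mathcal B$, and put $t_i=\langle w,\phi(x_i)\rangle$. Among the minimizers of $\sum_i\beta_it_i$ over $\mathcal B$, choose $\beta$ closest to $\beta'$ in the $\ell_1$ norm.

Suppose that $\beta_i>\beta_i'$ and $\beta_j<\beta_j'$ for some $i,j<n$. Then a small weight can be moved from $j$ to $i$ in $\beta'$, so (4.2) for $D'$ gives $t_i\ge t_j$. Moving a small weight from $i$ to $j$ in $\beta$ is also feasible. It does not increase the objective, and it brings $\beta$ closer to $\beta'$, a contradiction. Therefore the differences $\beta_i'-\beta_i$ with $i<n$ are all nonnegative or all nonpositive.

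Now define

$$v=\sum_{i<n}(\beta_i'-\beta_i)\phi(x_i)+\beta_n'\phi(x_n')-\beta_n\phi(x_n).$$

The coefficients sum to zero. Moreover, either the positive coefficients sum to $\beta_n'\le\Delta$, or the negative ones sum to $-\beta_n\ge-\Delta$. Since $\mathcal S$ is convex and contains $0$, we get $v\in\mathcal S$. Finally, $w=b+v+\sum_i\beta_i\phi(x_i)$ satisfies (4.2) for $D$, so $w=T_D(b+v)$. ∎

Every element of $\mathcal S$ has norm at most $2\Delta$. Hence we recover the Euclidean sensitivity bound stated in [14].

**Corollary 4.2.** *(Sensitivity) For neighbors $D,D'$, we have $\|a_D-a_{D'}\|\le2\Delta$.*

We do not need to solve the quadratic programs exactly. For a convex function with a $1$-Lipschitz gradient on a compact convex set of diameter at most $2$, the Frank–Wolfe method has objective gap at most $8/(t+2)$ after $t\ge1$ steps [10, Theorem 1]. Apply it to $\frac12\|w\|^2$ on $P_D+b$, starting from uniform weights. Each linear subproblem is solved by sorting, with ties broken by index.

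By strong convexity, the squared distance to the minimizer is at most twice the gap. Thus $\lceil64/\Delta^2\rceil\le64n^2$ steps give a point $\tilde T_D(b)\in P_D+b$ with

$$\|\tilde T_D(b)-T_D(b)\|\le\Delta/2. \tag{4.3}$$

We call this computation a *solver call*. Its result is a deterministic function of $(D,b)$.

## 4.2 A multiscale envelope

Let $L$ be the least positive integer such that

$$\epsilon\,2^L\ge8(L+1)^2\ln\frac{4M^3}{\tau},\qquad\text{where } M=nN+LN^2. \tag{4.4}$$

Then set

$$\eta=\frac{\epsilon}{4(L+1)},\qquad \sigma^2=\frac{16\cdot2^L\Delta^2}{\eta},\qquad \theta=\frac{\tau}{4M^2}. \tag{4.5}$$

Since $M\le LnN^2$, we have $\ln(4M^3/\tau)\le6\ell+3\ln L$, and hence $L=O(\log(\ell/\epsilon))$. As $\epsilon\ge1/n$, it follows that $\ln(4M^3/\tau)=O(\ell)$. Inequality (4.4) fails at $1$, so $L\ge2$, and its failure at $L-1$ gives $2^L=O(L^2\ell/\epsilon)$. Therefore

$$\sigma=O\!\left(\frac{\Delta\sqrt\ell\,\log^{3/2}(\ell/\epsilon)}{\epsilon}\right). \tag{4.6}$$

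A *move* acts on a pair $(E,b)$ consisting of a dataset and a vector.

- A move of level $0$ is a pair $(i,x)\in\{1,\dots,n\}\times\mathcal X$. It replaces entry $i$ of $E$ by $x$.
- A move of level $j\in\{1,\dots,L\}$ is a triple $(j,x,x')$ with $x,x'\in\mathcal X$. It adds $2^j\Delta(\phi(x)-\phi(x'))$ to $b$.

There are $M$ moves in total. The *price* of a move of level $j$ is $p_j=\eta(L+1-j)2^j$. Thus

$$p_0=\frac\epsilon4,\qquad p_j-\frac{p_{j+1}}2=\eta2^j\quad(j<L),\qquad p_L=\eta2^L. \tag{4.7}$$

In particular, one large move is slightly cheaper than two moves of half its size.

A *word* $s$ is a finite sequence of moves, with length $|s|$ and total price $p(s)$. Applying $s$ to $(D,0)$ gives a pair $(E,b)$, and we put $c_s=\tilde T_E(b)$. Let $g$ be the density of $\mathcal N(0,\sigma^2I_F)$, and define

$$h_s(z)=e^{-p(s)}g(z-c_s),\qquad V_J=\max_{|s|\le J}h_s,\qquad V=\sup_sh_s. \tag{4.8}$$

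All of these depend on $D$. The empty word gives $V_0(z)=g(z-c_\emptyset)$, which is ordinary Gaussian perturbation of the center.

We will sample from the density proportional to $V$ by treating the layers $V_J-V_{J-1}$ separately. Evaluating layer $J$ takes about $M^J$ solver calls, so we must show that its mass is much smaller than $M^{-J}$. The reason is that a word can be shortened at a profit while its center moves only a little.

**Lemma 4.3.** *(Shortening) Suppose that $s$ contains exactly $k\ge1$ moves of some level $j<L$. Then there is a word $s'$ such that*

$$|s'|<|s|,\qquad p(s)-p(s')\ge\eta2^jk,\qquad\|c_s-c_{s'}\|\le4\Delta2^j\sqrt k. \tag{4.9}$$

**Proof** Let $s$ lead to $(E,b)$. Delete its $k$ moves of level $j$, and let the remaining word lead to $(E_0,b_0)$. We claim that

$$T_E(b)=T_{E_0}(b_0+2^jk\,u)\quad\text{for some }u\in\mathcal S.$$

If $j\ge1$, then $E=E_0$, and we take $2^ju$ to be the average of the deleted shifts. If $j=0$, then $b=b_0$ and $E_0=D$. In this case we apply Lemma 4.1(b) once for each replacement, from the last to the first, and let $u$ be the average of the $k$ resulting vectors. A replacement that changes nothing contributes the vector $0$.

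Next, we use Maurey's argument. Write $u=\mathbb EU$, where the random vector $U$ takes values of the form $\Delta(\phi(x)-\phi(x'))$. Let $m=\lfloor k/2\rfloor$, and let $U_1,\dots,U_m$ be independent copies of $U$. Since $k-2m\in\{0,1\}$,

$$\mathbb E\Big\|ku-2\sum_{i=1}^mU_i\Big\|^2=(k-2m)^2\|u\|^2+4m\,\mathbb E\|U-u\|^2\le4\Delta^2(k+2m)\le8k\Delta^2.$$

Fix an outcome for which the squared norm is at most $8k\Delta^2$. Form $s'$ by appending to the remaining word the $m$ moves of level $j+1$ with shifts $2^{j+1}U_i$.

The length decreases because $m<k$. By (4.7), the price decreases by $kp_j-mp_{j+1}\ge\eta2^jk$. Finally, Lemma 4.1(a) and (4.3) give

$$\|c_s-c_{s'}\|\le2^j\Delta\sqrt{8k}+\Delta\le4\Delta2^j\sqrt k.\qquad∎$$

For sampling, we also need an explicit density that dominates each layer. Given a nonempty word $s$, let $j$ be its most frequent level, with ties going to the smallest. If $j=L$, put $z_s=c_s$. Otherwise, let $s'$ be the first shorter word, in a fixed order, that satisfies (4.9) for this level, and put

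$$z_s=c_{s'}+2^{L-j}(c_s-c_{s'}).$$

Define the Gaussian mixture

$$Q_J(z)=M^{-J}\sum_{|s|=J}g(z-z_s).$$

**Lemma 4.4.** *(Domination) For all $J\ge1$ and all $z$,*

$$0\le V_J(z)-V_{J-1}(z)\le\theta^JQ_J(z).$$

**Proof** Fix a word $s$ of length $J$. Its most frequent level $j$ occurs $k\ge J/(L+1)$ times. We first show that

$$\big(h_s(z)-V_{J-1}(z)\big)_+\le e^{-\eta2^{L-1}k}\,g(z-z_s). \tag{4.10}$$

If $j=L$, this follows from $p(s)\ge kp_L=\eta2^Lk$.

Let $j<L$ and $r=2^{L-j}$. Wherever the left side of (4.10) is positive, we have $h_s>V_{J-1}\ge h_{s'}$. Hence the left side is everywhere at most $h_s^rh_{s'}^{1-r}$. Completing the square gives

$$h_s(z)^rh_{s'}(z)^{1-r}=\exp\!\left(-p(s')-r\big(p(s)-p(s')\big)+\frac{r(r-1)\|c_s-c_{s'}\|^2}{2\sigma^2}\right)g(z-z_s).$$

By (4.9) and (4.5), the exponent is at most

$$-\eta2^Lk+\frac{8\cdot4^L\Delta^2k}{\sigma^2}=-\eta2^{L-1}k.$$

This proves (4.10).

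By (4.4),

$$\eta2^{L-1}k\ge\frac{\epsilon2^LJ}{8(L+1)^2}\ge J\ln\frac M\theta.$$

The lemma follows by summing (4.10) over the words of length $J$, since $0\le V_J-V_{J-1}\le\sum_{|s|=J}(h_s-V_{J-1})_+$. ∎

## 4.3 Private SVDD by rejection sampling

---

**Algorithm 1** Multiscale private SVDD

**Require:** Data $D\in\mathcal X^n$; feature map $\phi$; parameters $C,\epsilon,\tau$.

1. Compute the parameters in (4.4) and (4.5), and compute $c_\emptyset=\tilde T_D(0)$.
2. Draw $J\ge0$ with $\Pr[J=i]=(1-\theta)\theta^i$.
3. If $J=0$, draw $\xi\sim\mathcal N(0,I_F)$, set $\hat a=c_\emptyset+\sigma\xi$, and go to Step 6.
4. Compute $c_s$ for all words with $1\le|s|\le J$. Find $z_s$ for all words of length $J$ by exhaustive search. Draw $z$ from $Q_J$.
5. With probability $\dfrac{V_J(z)-V_{J-1}(z)}{\theta^JQ_J(z)}$, set $\hat a=z$ and go to Step 6. Otherwise, return to Step 2.
6. Set $\hat q=\|c_\emptyset\|^2+\mu$, where $\mu\sim\mathrm{Lap}(12\Delta/\epsilon)$.
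7. Return $\hat a$ and $\hat q$, which define $\hat f(x)=1-2\langle\hat a,\phi(x)\rangle+\hat q$.

---

We call one pass through Steps 2–5 a *round*. By Lemma 4.4, the ratio in Step 5 lies in $[0,1]$.

**Lemma 4.5.** *(Exact sampling) The expected number of rounds is at most $1/(1-\theta)$, and $\hat a$ has density $V/\int V$.*

**Proof** In one round, the accepted output has the sub-probability density

$$(1-\theta)V_0+\sum_{J\ge1}(1-\theta)\theta^JQ_J\,\frac{V_J-V_{J-1}}{\theta^JQ_J}=(1-\theta)V.$$

In particular, $\int V$ is finite. The rounds are independent, and each succeeds with probability at least $\Pr[J=0]=1-\theta$. Both claims follow. ∎

**Theorem 4.6.** *(Privacy guarantee) For every unit-norm feature map, the output of Algorithm 1 satisfies pure $\epsilon$-differential privacy.*

**Proof** Let $D,D'$ be neighbors with envelopes $V,V'$. Take any word $s$, and put in front of it the move of level $0$ that turns $D'$ into $D$. Started from $D'$, the new word reaches the same pair $(E,b)$ as $s$ does from $D$. It therefore has the same center, and its price is larger by $\epsilon/4$.

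Hence $V'\ge e^{-\epsilon/4}V$ everywhere, and by symmetry $V\ge e^{-\epsilon/4}V'$. The same inequalities hold for the integrals. By Lemma 4.5, $\hat a$ is $\epsilon/2$-differentially private.

By Corollary 4.2 and (4.3), replacing one record moves $c_\emptyset$ by at most $3\Delta$. Since $\|c_\emptyset\|\le1$, its squared norm has sensitivity at most $6\Delta$. Thus $\hat q$ is $\epsilon/2$-differentially private, and composition finishes the proof. ∎

**Theorem 4.7.** *(Error bound) Algorithm 1 is $(\nu,\tau)$-useful on $\mathcal X$ with*

$$\nu=2\sigma\sqrt{2\ln\frac{8N}\tau}+\frac{12\Delta}\epsilon\ln\frac4\tau+2\Delta=O\!\left(\frac{C\,\ell\,\log^{3/2}(\ell/\epsilon)}{\epsilon n}\right).$$

*The implied constant is absolute.*

**Proof** With probability $1-\theta\ge1-\tau/4$, the first round has $J=0$. In that case (4.1) and (4.3) give, for all $x$,

$$|\hat f(x)-f_D(x)|\le2\sigma|\langle\xi,\phi(x)\rangle|+|\mu|+2\Delta.$$

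Each $\langle\xi,\phi(x)\rangle$ is standard normal. By a union bound, the largest of the $N$ absolute values exceeds $\sqrt{2\ln(8N/\tau)}$ with probability at most $\tau/4$. Also, $|\mu|$ exceeds $(12\Delta/\epsilon)\ln(4/\tau)$ with probability $\tau/4$. The order of $\nu$ follows from (4.6). ∎

**Theorem 4.8.** *(Running time) On every dataset, Algorithm 1 makes at most $1+\tau$ solver calls in expectation. Its expected running time is polynomial in $n$, $F$, $t_\phi$ and $\ell$.*

**Proof** The draw of $J$ in a round is independent of the event that this round is reached. By Lemma 4.5, the expected number of rounds with $J=i$ is therefore at most $\theta^i$.

For $i\ge1$, such a round makes $M+\dots+M^i\le2M^i$ solver calls. Since $\theta M\le\tau/4$, the expected total number of calls is at most

$$1+2\sum_{i\ge1}(\theta M)^i\le1+\tau.$$

To find the points $z_s$, the round tests (4.9) for at most $M^{2i}$ pairs of words. Sampling from $Q_i$ and evaluating $Q_i$, $V_i$ and $V_{i-1}$ take a constant number of passes over the words. The round thus costs at most $iM^{2i}$ times a fixed polynomial in $n,F,t_\phi,\ell$. The theorem follows from

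$$\sum_{i\ge1}iM^{2i}\theta^i=\sum_{i\ge1}i(\tau/4)^i<1.\qquad∎$$

**Remark 4.9.** *(Support vector machine)* The sampler uses only Lemma 4.1 and (4.3), so it also applies to the SVM of [18]. For labeled records with $y_i=\pm1$, let $T_D(b)$ minimize

$$\tfrac12\|w-b\|^2+\Delta\sum_i\big(1-y_i\langle w,\phi(x_i)\rangle\big)_+.$$

This is a proximal map, so Lemma 4.1(a) holds. Its optimality condition is $w=b+\Delta\sum_i\alpha_iy_i\phi(x_i)$, where $-\alpha_i\in[-1,0]$ is a subgradient of the hinge loss at the margin of record $i$. Exchanging one term of this sum proves Lemma 4.1(b) with $\mathcal S=\operatorname{conv}\{\Delta(\pm\phi(x)\pm\phi(x'))\}$. Frank–Wolfe on the dual problem gives (4.3) in $O(n^2)$ steps. Using these signed shifts, so that $M=nN+4LN^2$, we obtain the same privacy, error order and expected running time for the decision function.

# Chapter 5. The exact RBF kernel and optimality

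## 5.1 Private SVDD with the exact kernel

The error in Theorem 4.7 does not depend on $F$. We can therefore use enough random features to make the kernel approximation negligible. The following lemma adapts an argument used for SVM in [18].

**Lemma 5.1.** *(Kernel perturbation) Let $K,K'$ be kernels with unit diagonal such that $|K-K'|\le\zeta\le1$ everywhere. For every dataset, their support functions differ by at most $6\sqrt\zeta$ everywhere.*

**Proof** Let $\beta,\beta'$ be optimal weights for $K,K'$. Let $a,a'$ be the points with these weights in the feature space of $K$. The two dual objectives differ by at most $\zeta$ on $\mathcal B$. Hence their minima differ by at most $\zeta$, and $\|a'\|^2\le\|a\|^2+2\zeta$. Since $\langle a,a'-a\rangle\ge0$, we get $\|a'-a\|^2\le2\zeta$. Thus, for every $x$,

$$\Big|\sum_i\beta_iK(x_i,x)-\sum_i\beta_i'K'(x_i,x)\Big|\le\sqrt{2\zeta}+\zeta.$$

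By (4.1), the support functions differ by at most $2\sqrt{2\zeta}+3\zeta\le6\sqrt\zeta$. ∎

**Theorem 5.2.** *(Exact RBF kernel) Let $K(x,y)=\exp(-\gamma\|x-y\|^2)$ on $[-R,R]^d$, and put*

$$\ell_*=d\ln\big(nd(1+R\sqrt\gamma)\big)+\ln(1/\tau).$$

*There is an $\epsilon$-differentially private algorithm with expected running time polynomial in $n$ and $\ell_*$ that outputs a smooth function $\hat f$. It is $(\nu,\tau)$-useful on the whole cube, with respect to the SVDD with the exact kernel $K$, for*

$$\nu=O\!\left(\frac{C\,\ell_*\log^{3/2}(\ell_*/\epsilon)}{\epsilon n}\right).$$

**Proof** Divide each axis into $G=\lceil4dn^2(1+R\sqrt\gamma)\rceil$ equal intervals. Let $\mathcal X$ be the set of the $N=G^d$ cell centers, and let $\pi x$ be the center of the cell containing $x$. Then $\ell=\ln(nN/\tau)=O(\ell_*)$, and

$$\|x-\pi x\|\le\frac{R\sqrt d}G\le\frac1{4n^2\sqrt{\gamma d}}. \tag{5.1}$$

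Put $F=2\lceil16n^4\ell\rceil$. Draw independent $\rho_1,\dots,\rho_{F/2}\sim\mathcal N(0,2\gamma I_d)$, and use the unit-norm features [17]

$$\phi(x)=\sqrt{2/F}\,\big(\cos\langle\rho_i,x\rangle,\ \sin\langle\rho_i,x\rangle\big)_{i\le F/2}.$$

Run Algorithm 1 on $(\pi x_1,\dots,\pi x_n)$ with failure parameter $\tau/2$. Publish its output and the vectors $\rho_i$. The formula in Step 7 then defines $\hat f$ on all of $\mathbb R^d$.

The vectors $\rho_i$ do not depend on the data, and rounding sends neighbors to neighbors or to equal datasets. Theorem 4.6 holds for every value of the $\rho_i$, so the release is $\epsilon$-differentially private. Since $t_\phi$ is polynomial in $F$ and $\ell_*$, the time bound follows from Theorem 4.8.

For the error, we first compare the kernels. For grid points $x,y$, the inner product $\langle\phi(x),\phi(y)\rangle$ is an average of $F/2$ independent variables in $[-1,1]$ with mean $K(x,y)$. By Hoeffding's inequality, all these inner products are within $1/(2n^2)$ of their means, except with probability

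$$2N^2e^{-F/(16n^4)}\le2\tau^2/n^2\le\tau/8.$$

The kernel $K$ is $\sqrt\gamma$-Lipschitz in each argument. By (5.1), the kernel $K'(x,y)=\langle\phi(\pi x),\phi(\pi y)\rangle$ is then within $n^{-2}$ of $K$ on the cube. Let $f_D'$ be its support function. Lemma 5.1 gives $|f_D'-f_D|\le6/n$.

Next, the proof of Theorem 4.7 gives an event of probability at least $1-\tau/2$ on which $\hat a=c_\emptyset+\sigma\xi$ and $\sup_x|\hat f(\pi x)-f_D'(x)|$ has the claimed order.

It remains to compare $\hat f(x)$ with $\hat f(\pi x)$. The Chernoff bound $\Pr[\chi_k^2>5k]\le e^{-k}$ shows that

$$\frac2F\sum_i\|\rho_i\|^2\le10\gamma d\qquad\text{and}\qquad\|\xi\|^2\le5F,$$

except with total probability at most $\tau/4$. The first inequality makes $\phi$ Lipschitz with constant $\sqrt{10\gamma d}$, so $\|\phi(x)-\phi(\pi x)\|\le n^{-2}$ by (5.1). Therefore

$$|\hat f(x)-\hat f(\pi x)|\le\frac{2(1+\sigma\sqrt{5F})}{n^2}=O\big(n^{-2}+\sigma\sqrt\ell\big).$$

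By (4.6), the sum of the three errors has the claimed order. The failure probabilities sum to less than $\tau$. ∎

## 5.2 A lower bound

We now apply the packing method of Hardt and Talwar [9]. The bound holds for every value of $C$ and makes no assumption on running time.

**Theorem 5.3.** *(Lower bound) Let $K$ be a kernel with unit diagonal. Suppose that its domain contains a set $A$ of $N_0\ge2$ points with $K(x,x')\le1/e$ for all distinct $x,x'\in A$. Then every $\epsilon$-differentially private and $(\nu,\tau)$-useful mechanism satisfies*

$$\nu\ge\frac18\min\left\{1,\ \frac{C\ln(N_0/\tau)}{\epsilon n}\right\}.$$

**Proof** Put $H=\ln(N_0/\tau)\ge\ln8>2$, and define

$$k=\Big\lfloor\min\Big\{\frac H{2\epsilon},\frac n2\Big\}\Big\rfloor\ge1,\qquad t=\min\Big\{k\Delta,\frac12\Big\}\ge\frac14\min\Big\{1,\frac{\Delta H}\epsilon\Big\}.$$

Fix a point $x_0$ of the domain. For $x\in A$, let $D_x$ consist of $k$ copies of $x$ followed by $n-k$ copies of $x_0$. If the first $k$ entries have total weight $w$, the dual objective is

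$$1-2w(1-w)\big(1-K(x,x_0)\big).$$

The value $w=t$ is feasible because $n\Delta\ge1$ and $k\le n/2$, and it is the feasible value closest to $1/2$. Hence the center is $t\phi(x)+(1-t)\phi(x_0)$.

For distinct $x,x'\in A$, the function $u=f_{D_x}-f_{D_{x'}}$ therefore satisfies

$$u(x')-u(x)=4t\big(1-K(x,x')\big)>2t.$$

So the two support functions are more than $t$ apart in the uniform norm.

Suppose that $\nu\le t/2$. Then the $N_0$ events $\|\hat f-f_{D_x}\|_\infty\le\nu$ are disjoint. Any two of the datasets differ in $k$ entries. Running the mechanism on one of them and using Properties 1, we obtain

$$\tau\ge(N_0-1)(1-\tau)e^{-\epsilon k}\ge\frac38N_0\sqrt{\tau/N_0}.$$

This gives $N_0/\tau\le64/9$, which contradicts $N_0/\tau\ge8$. Hence $\nu>t/2$. ∎

For orthonormal features we can take $N_0=N$. Thus Theorem 4.7 is optimal up to a factor $O(\log^{3/2}(\ell/\epsilon))$ whenever $N\ge n$ and $C\ell\le\epsilon n$.

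For the RBF kernel with $R\sqrt\gamma\ge1$, a grid of spacing $\gamma^{-1/2}$ gives $N_0\ge(2R\sqrt\gamma)^d$. A constant function has error $O(1)$. Hence, for constant $\tau$, the optimal error is

$$\tilde\Theta\!\left(\min\left\{1,\frac{Cd}{\epsilon n}\right\}\right),$$

and it is attained in expected polynomial time. Letting $R$ grow shows that a bounded domain is necessary for small uniform error.

# Chapter 6. Releasing the differentially private model

## 6.1 Publishing the support function

The publisher releases $\hat a$, $\hat q$ and the frequencies $\rho_i$. A user can evaluate $\hat f$ and its gradient in time $O(dF)$. The function $\hat f$ differs from $\|\phi(x)-\hat a\|^2$ only by a constant, so its gradient system has the same form as in [14]. Its level sets and equilibrium points are determined by the release and require no further privacy budget.

## 6.2 Comparison to previous methods

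Table 6.1 lists uniform error guarantees against the exact RBF kernel under pure privacy, with constant failure probability. The bounds of [20] concern kernel density estimation, and we pass from fixed queries to all queries by a union bound over a net.

**Table 6.1:** Error and running time on a cube in $\mathbb R^d$

| Method | Range of $C$ | Error | Running time |
|---|---|---|---|
| Laplace noise on the center [14] | all | at best $(C/(\epsilon n))^{1/4}$ | polynomial |
| Random features [20] | $C=1$ | $\tilde O(\sqrt{d/(\epsilon n)})$ | polynomial |
| Fast Gauss transform [20] | $C=1$ | $\tilde O((\log n)^{O(d)}/(\epsilon n))$ | exponential in $d$ |
| Theorem 5.2 | all | $\tilde O(Cd/(\epsilon n))$ | expected polynomial |
| Theorem 5.3, for $R\sqrt\gamma\ge1$ | all | $\Omega(\min\{1,Cd/(\epsilon n)\})$ | any |

If the target is an SVDD with a small fixed number of features, roughly $F<\ell^{2/3}$, then (1.1) can be smaller than (1.2). Our gain comes when $F$ is large, as it must be for the features to approximate the kernel accurately.

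# Chapter 7. Conclusion

## 7.1 Conclusion

We have shown that the SVDD support function can be published under pure differential privacy with nearly optimal uniform error in expected polynomial time. With high probability, the method solves one quadratic program and adds Gaussian noise to the center. A rare correction makes the privacy guarantee pure, and the multiscale prices keep the expected cost of this correction small.

## 7.2 Future Work

Our time bound holds in expectation on every dataset, but a rare round can take time exponential in $d$ or longer. We do not know whether the same error is possible in worst-case polynomial time. It is also open whether an efficient method can avoid the factor $\log^{3/2}(\ell/\epsilon)$. Finally, we have not optimized the constants or the number of features, and practical use would require a finite-precision implementation.

# Bibliography

[1] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, and J. Tarnawski. Efficiently computing similarities to private datasets. In *ICLR*, 2024.

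[2] K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. In *ICML*, 2000.

[3] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. *arXiv:1810.12518*, 2018.

[4] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12:1069–1109, 2011.

[5] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. *arXiv:2612.34609*, 2026.

[6] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

[7] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. *arXiv:2607.20418*, 2026.

[8] R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *Journal of Machine Learning Research*, 14:703–727, 2013.

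[9] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[10] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[11] H. Lin and M. Reimherr. Pure differential privacy for functional summaries with a Laplace-like process. *Journal of Machine Learning Research*, 25, 2024.

[12] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. *arXiv:2503.21071*, 2025.

[13] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. *arXiv:2610.14751*, 2026.

[14] J. Park. *Differentially private multi-class classification using kernel supports and equilibrium points*. Master's thesis, Seoul National University, 2022.

[15] J. Park, Y. Choi, J. Byun, J. Lee, and S. Park. Efficient differentially private kernel support vector classifier for multi-class classification. *Information Sciences*, 619, 2023.

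[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[18] B. I. P. Rubinstein, P. L. Bartlett, L. Huang, and N. Taft. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. *Journal of Privacy and Confidentiality*, 4(1):65–100, 2012.

[19] T. Wagner. New bounds for kernel sums via fast spherical embeddings. *arXiv:2605.01263*, 2026.

[20] T. Wagner, Y. Naamad, and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. In *ICML*, 2023.

[21] Z. Zou. Pure differentially private query release via Laplace input smoothing. *arXiv:2611.04721*, 2026.
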